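# On the Price of Skipping the Fixed-Point Solve in Optimal Control Problems with Implicit Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Hamiltonian has no closed-form maximizer, Gelphman et al. (2025, 2026) compute the feedback from a learned potential by a fixed-point solve and train the potential on the closed-loop cost. We ask what is lost if the solve is truncated, or replaced by an unrelated monotone formula, while the potential is free to compensate. For control-affine problems with a smooth value function, we prove that the infimum of the training objective does not change. The price is paid in the Lipschitz constant $\Lambda$ of the controller. In the fully actuated case the optimality gap is of order $\Lambda^{-1}$, of order $\Lambda^{-2}$, or zero, and a curl condition decides which. For $k$ iterations with contraction factor $\gamma<1/2$, the sharp bound is $\gamma^{2k}/\Lambda$. For convex problems with nonzero curl, the objective has no local minimizer.

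## 1. Introduction

Consider the problem of learning a feedback law for

$$
\min_u \int_0^T L(t,z,u)\,dt+G(z(T)),\qquad \dot z=b(t,z)+B(t,z)u,\quad z(0)=x, \tag{1}
$$

with state $z\in\mathbb R^n$, control $u\in\mathbb R^m$ and initial condition $x\sim\rho$. By the Pontryagin Maximum Principle (PMP), an optimal control maximizes

$$
\mathcal H(t,z,p,u)=-p\cdot(b+Bu)-L(t,z,u),
$$

where the costate $p$ is the gradient of the value function. Gelphman et al. (2025, 2026) replace the value function by a network $\phi$ and maximize $\mathcal H(t,z,\nabla\phi,\cdot)$ by a fixed-point iteration. They train with Jacobian-Free Backpropagation (JFB), which differentiates only the last iteration.

If one iteration suffices in the backward pass, why not run only one in the forward pass? The layer would be explicit, and JFB would return the exact gradient. The control would no longer maximize $\mathcal H$. However, the loss never requires $\phi$ to be the value function, so another potential might undo the error.

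There is an apparent obstruction. For $\dot z=u$ and an even cost $L(u)$, one step gives $u=-\eta\nabla\phi$, whereas the optimal feedback usually has nonzero curl. We show that this obstruction can be evaded, and we determine the cost of doing so.

### 1.1 Our Contribution

- **The infimum is unchanged.** Every admissible monotone layer comes within $O(1/\Lambda)$ of the optimal cost with a $\Lambda$-Lipschitz feedback. The potential can be kept uniformly close to any prescribed function (Theorem 4.5).
- **Three sharp regimes.** For fully actuated systems with constant $B$, the gap is $\Theta(\Lambda^{-1})$, $\Theta(\Lambda^{-2})$ or zero (Theorem 4.6). We also find the sharp tradeoff between solver iterations and $\Lambda$ (Theorem 4.7).
- **What the solve provides.** For $\dot z=u$, the exact maximizer is essentially the only state-independent layer that always avoids the slow regime (Theorem 4.8). For convex problems in either nonzero regime, no potential is a local minimizer (Theorem 4.9).

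## 2. Related Works

JFB (Fung et al., 2022) and one-step differentiation (Bolte et al., 2023) shorten the backward pass and keep the forward solve. Li et al. (2026) likewise keep the inner solve while avoiding differentiation through it. Malikopoulos (2026) gives conditions under which an approximate and a true Hamiltonian have the same pointwise optimizer. Consistency of learned feedback laws is studied by Kunisch and Walter (2020) for directly parameterized controllers, and by Kunisch and Vásquez-Varas (2023) for the exact maximizer with a nonsmooth value function. Those arguments approximate the optimal feedback or the value function. Here both are smooth, but the optimal feedback can lie at positive $L^2$ distance from the whole controller class.

Gradient fields can reproduce evolutions of densities, even under nonholonomic constraints (Khesin and Lee, 2008). This does not suffice for (1), whose cost also depends on velocities. Our construction draws on three earlier ideas. Alberti (1991) showed that a vector field agrees with a gradient outside a set of small measure. Gigli's example of finitely many rotating points, recounted by Berman et al. (2026), shows that gradients can move atoms in ways that they cannot move a continuum. Period doubling comes from the branching construction of Kohn and Müller (1994). In our problem the controller must create the concentrated distribution itself, from a given $\rho$, and pay for doing so.

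The closest work is Gelphman et al. (2026), which proves convergence of minibatch JFB to stationary points with the fixed point solved exactly. We keep its objective and vary the layer. We know of no earlier bounds on the resulting gap.

## 3. Background

### 3.1 Optimal Control

Let $V$ be a smooth solution of the Hamilton–Jacobi–Bellman (HJB) equation

$$
-\partial_tV+\max_u\mathcal H(t,z,\nabla V,u)=0,\qquad V(T,\cdot)=G.
$$

Let $v(t,z)$ be the maximizer, so that $\nabla_uL(t,z,v)=-B^\top\nabla V$. Differentiating $V$ along any controlled trajectory shows that its cost $J_x$ satisfies

$$
J_x-V(0,x)=\int_0^T\big[L(u)-L(v)-\nabla_uL(v)\cdot(u-v)\big]\,dt, \tag{2}
$$

with all terms evaluated at $(t,z(t))$. This is the classical verification, or performance-difference, identity.

### 3.2 Implicit and Explicit Layers

A *layer* is a map $\sigma(t,z,y)\in\mathbb R^m$ with $y\in\mathbb R^m$. It turns a potential $\phi$ into the feedback

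$$
u_\phi(t,z)=\sigma\big(t,z,-B^\top\nabla\phi(t,z)\big).
$$

The implicit layer is $\sigma_\infty=\arg\max_u\{y\cdot u-L(t,z,u)\}$. It is the fixed point of

$$
\mathsf T(u)=u+\eta\,\big(y-\nabla_uL(t,z,u)\big).
$$

Stopping after $k$ iterations gives the explicit layer $\sigma_k=\mathsf T^k(0)$.

### 3.3 Training Problem Formulation

Let $\mathcal P$ be the smooth functions on $[0,T]\times\mathbb R^n$ that vanish for large $|z|$. Write $J(\phi)=\mathbb E_xJ_x$ for the expected cost of $u_\phi$, and $J^\star=\mathbb E_xV(0,x)$. Let $\operatorname{Lip}$ denote the Lipschitz constant in $z$, taken uniformly in $t$. The *optimality gap* of the layer is

$$
\mathcal E(\Lambda)=\inf\{J(\phi)-J^\star:\ \phi\in\mathcal P,\ \operatorname{Lip}u_\phi\le\Lambda\}.
$$

## 4. Optimality Gap Analysis

### 4.1 Notation and Essential Assumptions

Unlabeled derivatives $\nabla$ and $D$ are taken in $z$. We write $X_t$ for the flow of $f^\star=b+Bv$ from time $0$, $\rho_t$ for the law of $X_t(x)$, and $\Omega$ for the support of $\rho$. The symbol $\asymp$ means equality up to constant factors for all large $\Lambda$.

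**Assumption 4.1 (Control problem).**

1. The data are smooth, $\nabla_u^2L\succeq\mu I$ for some $\mu>0$, and the HJB equation has a smooth solution.
2. $B$ is bounded and has rank $m$. The maps $b,B,v,f^\star$ have finite $\operatorname{Lip}$, and $\Omega$ is compact.
3. There is a smooth $\pi:\mathbb R^n\to\mathbb R^m$ such that $D\pi\,B$ is invertible along all optimal trajectories from $\Omega$.

Item 3 holds if $m=n$, if $B$ is constant, or if a fixed set of $m$ rows of $B$ stays nonsingular. Define the tubes

$$
\mathcal N_r=\{(t,X_t(x)):0\le t\le T,\ \operatorname{dist}(x,\Omega)\le r\},
$$

and fix $r>0$ such that $D\pi\,B$ is invertible on $\mathcal N_{2r}$.

**Assumption 4.2 (Layer).**

1. $\sigma$ is smooth, and $\sigma,D_z\sigma,D_y\sigma$ are bounded on each set $\{|y|\le R\}$.
2. The symmetric part of $D_y\sigma$ is positive definite.
3. There is a smooth field $\bar y(t,z)$ with $\sigma(t,z,\bar y)=v$.

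Thus $\bar y$ is the input that the layer needs in order to output the optimal control. It need not have the form $-B^\top\nabla\phi$. We call $\sigma$ *strongly monotone* if the symmetric part of $D_y\sigma$ is at least $\kappa I$ everywhere, for some $\kappa>0$. Then $\sigma(t,z,\cdot)$ is a diffeomorphism, and item 3 is automatic.

For $L=\ell(t,u)+L_0(t,z)$, both $\sigma_1$ and $\sigma_\infty$ satisfy Assumption 4.2. Both assumptions are in force below, and all proofs are in Appendix A.

### 4.2 Stability and Clustering Lemmas

**Lemma 4.3 (Stability).** There is a constant $C$, independent of the layer, such that every smooth feedback $u$ with $\operatorname{Lip}u\le\Lambda$ and expected cost $J$ satisfies

$$
\int_0^T\frac{\|u(t,\cdot)-v(t,\cdot)\|^2_{L^2(\rho_t)}}{(1+\Lambda t)^2}\,dt\le C\,(J-J^\star).
$$

**Lemma 4.4 (Clustering).** Let $\chi\in\mathcal P$ and $w=\bar y+B^\top\nabla\chi$. Let $d>0$ satisfy $|w|\le d$ on $\mathcal N_{2r}$.

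(i) For all large $\Lambda$ there is $\phi\in\mathcal P$ with

$$
\operatorname{Lip}u_\phi\le\Lambda,\qquad \|\phi-\chi\|_\infty\le C/\Lambda,\qquad J(\phi)-J^\star\le Cd^2/\Lambda .
$$

(ii) If $m=n$ and $w(0,\cdot)=0$ on $\Omega$, the last bound can be replaced by $C/\Lambda^2$.

In (i), $C$ and the threshold for $\Lambda$ depend on $\sigma$ and $d$ only through an upper bound on $d$, the bounds in Assumption 4.2(1), lower bounds on compact sets in Assumption 4.2(2), and bounds on $\bar y,D\bar y,D^2\bar y$ over $\mathcal N_{2r}$.

The idea is to divide state space into small cells carried by the optimal flow. Inside a cell, $\bar y$ is almost of the required form, and the mismatch can be moved into the cell walls. A confining term then steers trajectories away from the walls. The feedback remains far from $v$, but mainly in places that its own trajectories have left.

### 4.3 Optimality Gap of an Arbitrary Layer

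Lemma 4.4(i) gives the first result directly.

**Theorem 4.5.** For every layer, $\mathcal E(\Lambda)=O(1/\Lambda)$. Moreover, every $\chi\in\mathcal P$ is a uniform limit of potentials $\phi_j$ with $J(\phi_j)\to J^\star$.

The second statement also applies to $\sigma_\infty$. Taking $\chi=0$ shows that a nearly optimal training loss does not force $\phi$ to resemble the value function.

For constant $B$ with columns $B_i$, define the curl of $\bar y$ along the actuated directions by

$$
F_{ik}=B_i\cdot\nabla\bar y_k-B_k\cdot\nabla\bar y_i .
$$

**Theorem 4.6 (Three regimes).** Let $B$ be constant and $\sigma$ strongly monotone. Let $\Omega$ be convex, and let $\rho$ have a density that is continuous and positive on its interior.

(a) If $F(0,\cdot)\not\equiv0$ on $\Omega$, then $\mathcal E(\Lambda)\asymp\Lambda^{-1}$.

(b) If $m=n$ and $F(0,\cdot)\equiv0$ on $\Omega$, but $F(t,\cdot)\not\equiv0$ on $X_t(\Omega)$ for some $t$, then $\mathcal E(\Lambda)\asymp\Lambda^{-2}$.

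(c) If $m=n$ and $F(t,\cdot)\equiv0$ on $X_t(\Omega)$ for all $t$, or if $m=1$, then $\mathcal E(\Lambda)=0$ for large $\Lambda$.

For $m=n$ these cases are exhaustive. Curl present at time zero is the most expensive, because the trajectories have had no time to cluster.

**Theorem 4.7 (Iterations versus Lipschitz constant).** Let $L=\ell(u)+L_0(t,z)$ with $\sup_u\|I-\eta\nabla^2\ell(u)\|\le\gamma$, where $0<\gamma<1$. Suppose that $\gamma<1/2$ or that $\ell$ is quadratic. Then there are $C,\Lambda_0$ such that the gap of $\sigma_k$ satisfies

$$
\mathcal E_k(\Lambda)\le C\gamma^{2k}/\Lambda\qquad\text{for all }k\ge1,\ \Lambda\ge\Lambda_0 .
$$

For every $\gamma\in(0,1)$ there is such a problem with $\mathcal E_k(\Lambda)\asymp\gamma^{2k}/\Lambda$, uniformly in $k$.

In the worst case, then, each omitted iteration is paid for by a factor $\gamma^{-2}$ in the Lipschitz constant.

### 4.4 What the Implicit Layer Provides

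With $\sigma_\infty$, a cutoff of $V$ attains $J^\star$. The next two results describe how this fails for other layers.

**Theorem 4.8 (Rigidity).** Let $\dot z=u$, $n\ge2$ and $L=\ell(u)$, with $\rho$ as in Theorem 4.6. Let $\sigma=\sigma(y)$ be strongly monotone. Then either $\sigma(y)=\sigma_\infty(\alpha y+y_0)$ for some $\alpha>0$ and $y_0\in\mathbb R^n$, or there is a strongly convex quadratic $G$ for which $\mathcal E(\Lambda)\asymp\Lambda^{-1}$.

**Theorem 4.9 (No local minimizers).** Let $\rho$ have a density, and let $\phi\in\mathcal P$. If some closed-loop trajectory from $\Omega$ violates the PMP, then there is $\xi\in\mathcal P$ with

$$
\tfrac{d^2}{d\alpha^2}J(\phi+\alpha\xi)\big|_{\alpha=0}<0 .
$$

In particular, suppose that $b$ is affine in $z$, $L$ is convex in $(z,u)$ and $G$ is convex. Then, in cases (a) and (b) of Theorem 4.6, every $\phi\in\mathcal P$ has such a direction, and $J$ has no local minimizer.

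## 5. Examples

All three regimes occur with the one-step layer $\sigma_1(y)=\eta y$. Take $\dot z=u$, $n\ge2$, $G=\frac12z^\top Qz$ with $Q\succ0$, and $\rho$ as in Theorem 4.6. Let $L=\ell(t,u)$ be radial in $u$, with convex conjugate $\ell^*$. Then $V(t,\cdot)$ is the conjugate of $\frac12p^\top Q^{-1}p+\int_t^T\ell^*(s,-p)\,ds$. With $p=\nabla V$,

$$
(\nabla^2V)^{-1}=Q^{-1}+\int_t^T\nabla^2\ell^*(s,-p)\,ds,\qquad Dv=-\nabla^2\ell^*(t,-p)\,\nabla^2V. \tag{3}
$$

Hence Assumption 4.1 holds and $v(t,\cdot)$ is an open map.

Since $\bar y=v/\eta$, the curl vanishes exactly when the two factors of $Dv$ commute. Hessians of radial functions at the same point commute with each other. By (3), the condition is therefore that $\nabla_u^2\ell(t,v)$ commute with $Q$. The Hessian of $e^{|u|^2}$ is $e^{|u|^2}(2I+4uu^\top)$, which for $u\neq0$ commutes with $Q$ exactly when $u$ is an eigenvector. Theorem 4.6 gives the following table.

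| Running cost | Terminal matrix $Q$ | Gap of the one-step layer |
|---|---|---|
| $e^{\lvert u\rvert^2}$ | not a multiple of $I$ | $\asymp\Lambda^{-1}$ |
| $\frac12\lvert u\rvert^2+te^{\lvert u\rvert^2}$ | not a multiple of $I$ | $\asymp\Lambda^{-2}$ |
| either | a multiple of $I$ | $0$ |

The first row uses the running cost of the quadrotor experiment in Gelphman et al. (2025). In the first two rows, Theorem 4.9 also rules out local minimizers.

## 6. Discussion

The fixed-point solve allows the optimal cost to be attained by a regular controller. A sufficiently expressive potential can hide a poor solver behind a low training loss. Comparisons between layers should therefore report the Lipschitz constant of the feedback as well as its cost.

**Limitations.** The results concern the objective over all smooth potentials. The construction uses the optimal flow, and we do not claim that SGD finds it or that a network of fixed size lacks local minimizers. Constants may depend on the dimension, and $\Lambda$ constrains only spatial variation. We assume control-affine dynamics and a smooth value function. For $1<m<n$ we prove the general upper bound and case (a), but not a complete classification.

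## 7. Conclusion

In end-to-end value function training, the Hamiltonian maximizer can be replaced by an explicit monotone layer without changing the infimum. The resulting tradeoff between cost and Lipschitz constant has sharp rates, determined by a curl. Noise opposes the clustering on which the construction depends, so stochastic dynamics are a natural next case.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Lemma 4.3

Let $z_x$ be the trajectory under $u$, and put $e(t)^2=\mathbb E_x|(u-v)(t,z_x(t))|^2$. By (2),

$$
J-J^\star\ge\frac\mu2\int_0^Te^2 .
$$

Since $\dot z_x=f^\star+B(u-v)$, the inequalities of Gronwall and Minkowski give

$$
\big(\mathbb E_x|z_x(t)-X_t(x)|^2\big)^{1/2}\le C\int_0^te .
$$

Compare $u-v$ at $X_t(x)$ and at $z_x(t)$. This yields

$$
\|u-v\|_{L^2(\rho_t)}\le e(t)+C(\Lambda+\operatorname{Lip}v)\int_0^te\le(1+\Lambda t)\Big(e(t)+\frac{C'}t\int_0^te\Big).
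$$

Hardy's inequality, $\|t^{-1}\int_0^te\|_{L^2(0,T)}\le2\|e\|_{L^2(0,T)}$, completes the proof. ∎

### A.2 Proof of Lemma 4.4

*Outline of Proof.* Steps 1 and 2 construct a random corrector $\psi$. Steps 3 and 4 show that captured trajectories are cheap and that capture is likely. Step 5 sums the cost, and Step 6 removes the randomness and smooths.

Let $\lambda\ge1$ be large. Two constants $A,K\ge1$ will be fixed below. We write $C_0$ for constants independent of $A,K,\lambda$ and the random choices. Constants $C$ may also depend on $A$ and $K$.

**Step 1: Coordinates and scales.** Split $[0,T]$ into finitely many intervals $[t_-,t_+]$, independently of $\lambda$. On each, set

$$
a(t,z)=\pi\big(X_{t_-}(X_t^{-1}(z))\big),\qquad W=Da\,B .
$$

At $t=t_-$ we have $W=D\pi\,B$. If the intervals are short enough, $W$ therefore has a bounded inverse on $\mathcal N_{2r}$. In case (ii), use instead the single interval $[0,T]$ and $a=X_t^{-1}$. In both cases $a$ is constant along the optimal flow, so along any trajectory

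$$
\dot a=W(u-v). \tag{4}
$$

We describe the construction on one interval and translate time so that it is $[0,\tau]$. Different intervals use independent random choices.

Put $t_j=2^{j-M}\tau$ for $0\le j\le M$, where $M\geq1$ is chosen so that $K\le\lambda t_0<2K$. *Stage* $j$ is $[t_j,t_{j+1})$ and has length $t_j$. Define

$$
\delta_j=d\ \text{ in case (i)},\qquad \delta_j=t_j\ \text{ in case (ii)},\qquad \varepsilon_j=\delta_j/\lambda .
$$

Then $\varepsilon_{j+1}/\varepsilon_j\in\{1,2\}$.

Let $c=W^{-\top}w$ on $\mathcal N_{2r}$. In case (i), put $c_j=c$. In case (ii), put $c_j=A\delta_j\Theta(c/(A\delta_j))$, where $\Theta$ is a fixed smooth compactly supported map with $|\Theta(\xi)|\le|\xi|$, and $\Theta(\xi)=\xi$ for $|\xi|\le1$. In both cases,

$$
|c_j|+|Dc_j|+\varepsilon_j|D^2c_j|\le C_0,\qquad |c_j|\le C\delta_j. \tag{5}
$$

**Step 2: The corrector.** Let $\nu=1/(128m)$. Fix a smooth function $\beta$ supported in $(-\frac12,\frac12)^m$ and equal to $1$ on $\{|s|_\infty\le\frac12-\nu\}$. Fix a smooth $\zeta$ supported in $\mathcal N_{3r/2}$ and equal to $1$ on $\mathcal N_r$.

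Draw $\omega_j$ independently and uniformly from $[\frac18,\frac38]$. Set $o_{-1}=0$ and $o_j=o_{j-1}+\varepsilon_j\omega_j(1,\dots,1)$. In stage $j$, let $s(t,z)\in[-\frac12,\frac12)^m$ represent $(a-o_j)/\varepsilon_j$ modulo $\mathbb Z^m$. Define a cube that shrinks to a point during the stage:

$$
\mathcal Q(t)=[-R(t),R(t)]^m,\qquad R(t)=(\tfrac12-2\nu)(2-t/t_j).
$$

Set $\psi=0$ on $[0,t_0)$. In stage $j$, set

$$
\psi=\zeta\,\varepsilon_j\,\beta(s)\Big[\frac{\delta_j}2\operatorname{dist}\big(s,\mathcal Q(t)\big)^2-c_j\cdot s\Big].
$$

Since $\beta$ vanishes near the cell boundaries, $\psi$ is $C^{1,1}$ in $z$. The product rule and (5) give

$$
|\psi|\le C_0/\lambda,\qquad |\nabla\psi|\le C_0,\qquad \operatorname{Lip}\nabla\psi\le C\lambda. \tag{6}
$$

They also give $|\nabla\psi|\le C\delta_j$ in stage $j$.

Fix $x\in\Omega$, and let $z,y,u$ be the state, layer input and control generated by $\chi+\psi$. By (6), these quantities, as well as $\dot z$ and $u-v$, are bounded by $C_0$ over the whole horizon. Let $t_*$ be the first time at which $\operatorname{dist}(X_t^{-1}(z(t)),\Omega)=r$, or the final time if this never occurs.

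In case (ii), $w(0,x)=0$, so $|w(t,z(t))|\le C_0t$. We can therefore fix $A$, independently of $x$, so that $c_j=c$ along the trajectory in stage $j$ before $t_*$. In case (i) this holds by definition.

Before $t_*$, the mean value formula gives

$$
u-v=\Sigma\,(y-\bar y),\qquad y-\bar y=-w-B^\top\nabla\psi, \tag{7}
$$

where $\Sigma$ is an average of $D_y\sigma$. By compactness, $\|\Sigma\|\le C_0$ and $\xi\cdot\Sigma\xi\ge|\xi|^2/C_0$ for all $\xi$. Thus, before $t_*$,

$$
|u-v|\le C\delta_j\ \text{ in stage }j,\qquad |u-v|\le C\delta_0\ \text{ on }[0,t_0). \tag{8}
$$

**Step 3: Captured trajectories.** Call the trajectory *captured in stage* $j$ if $s\in\mathcal Q(t_j)$ at time $t_j$. Suppose this holds. Let $q=s-\operatorname{proj}_{\mathcal Q(t)}s$, so that $q(t_j)=0$.

While $t<t_*$ and $|q|<\nu$, both cutoffs equal $1$ near the trajectory. Therefore

$$
\nabla\psi=Da^\top(\delta_jq-c)-\varepsilon_j(Dc_j)^\top s .
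$$

Since $W^\top c=w$, the term $w$ cancels in (7):

$$
y-\bar y=-\delta_jW^\top q+\varepsilon_jB^\top(Dc_j)^\top s. \tag{9}
$$

By (4), it follows that $|\dot s+\lambda W\Sigma W^\top q|\le C_0$. Using $|\dot R|\le1/t_j$ and $t_j\le T$, we obtain

$$
\frac12\frac d{dt}|q|^2=q\cdot\dot s-\dot R\sum_i|q_i|\le-\frac\lambda{C_0}|q|^2+\frac{C_0}{t_j}|q| .
$$

Hence $|q|\le C_0^2/(\lambda t_j)\le C_0^2/K$. Fix $K$ so that the last quantity is less than $\nu$. By continuity, the bound then holds until the stage ends or $t_*$ is reached. By (7) and (9), during this time

$$
|u-v|\le\frac{C\delta_j}{\lambda t_j}. \tag{10}
$$

**Step 4: Capture persists and is likely.** Suppose the trajectory is captured in stage $j$ and $t_{j+1}<t_*$. Since $R$ decreases to zero, $|s|_\infty\le\nu$ at the end of the stage. The next period is equal or doubled. Each coordinate of the new $s$ is therefore within $\nu$ of $-\omega_{j+1}$ or of $\frac12-\omega_{j+1}$. Its absolute value is at most $\frac38+\nu\le\frac12-2\nu$, so the trajectory is captured in stage $j+1$.

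Now consider any trajectory. Condition on all choices made before $\omega_j$, which determine $z(t_j)$. Each coordinate of $s$ at time $t_j$ is uniform on an arc of length $\frac14$ in $\mathbb R/\mathbb Z$. The excluded arc has length $4\nu$. Capture thus fails with conditional probability at most $16m\nu=\frac18$. Together with persistence, this gives

$$
\mathbb P\big(t_j<t_*\text{ and no capture in stage }j\big)\le8^{-j-1}. \tag{11}
$$

**Step 5: The cost.** Note that $8^{-j}\le(t_0/t_j)^2\le4K^2(\lambda t_j)^{-2}$. By (8), (10) and (11),

$$
\mathbb E_\omega\int_0^\tau\mathbf 1_{\{t<t_*\}}|u-v|^2dt
\le Ct_0\delta_0^2+C\sum_jt_j\delta_j^2\big[(\lambda t_j)^{-2}+8^{-j}\big]
\le\frac C{\lambda^2}\sum_j\frac{\delta_j^2}{t_j}.
$$

The last sum is at most $2d^2/t_0\le2d^2\lambda$ in case (i), and at most $T$ in case (ii). Add these bounds over the finitely many intervals, and return to the original time variable.

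It remains to account for times after $t_*$. We have $\frac d{dt}X_t^{-1}(z(t))=D(X_t^{-1})B(u-v)$. If $t_*<T$, then $r\le C\int_0^{t_*}|u-v|$, and so $\int_0^{t_*}|u-v|^2\ge1/C$. Since $|u-v|\le C_0$ at all times, every trajectory satisfies

$$
\int_0^T|u-v|^2\le C\int_0^{t_*}|u-v|^2 .
$$

The integrand of (2) is at most $C|u-v|^2$ on bounded sets. Hence $\mathbb E_\omega[J_x-V(0,x)]$ is at most $Cd^2/\lambda$ in case (i) and $C/\lambda^2$ in case (ii), uniformly in $x\in\Omega$.

**Step 6: A smooth deterministic potential.** By Fubini's theorem, some realization of $\psi$ satisfies the same bound after averaging over $x$. Extend it by zero in time and mollify in $(t,z)$. This preserves (6). The gradients converge uniformly in $z$ for all but finitely many $t$, so the costs converge by Gronwall's inequality and dominated convergence.

We obtain $\phi\in\mathcal P$ whose excess cost is at most twice the bound. By (6) and Assumption 4.2(1), $\operatorname{Lip}u_\phi\le C_1\lambda$ for a constant $C_1$. Take $\lambda=\Lambda/C_1$. In case (i), the layer entered only through the quantities listed in the lemma. ∎

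### A.3 Proof of Theorem 4.6

*Lower bounds.* Suppose $F_{ik}(t',\cdot)\not\equiv0$ on $X_{t'}(\Omega)$. By continuity it is nonzero at an interior point. Choose a smooth bump $\zeta\ge0$ near that point and a time interval $I\ni t'$ of positive length. If both are small enough, then $|\int\zeta F_{ik}\,dz|$ and the density of $\rho_t$ on $\operatorname{supp}\zeta$ are bounded away from zero for $t\in I$.

For any $\phi$, the field $w=\bar y+B^\top\nabla\phi$ has the same curl as $\bar y$. Strong monotonicity gives $\kappa|w|\le|u_\phi-v|$. Integrating by parts, for $t\in I$,

$$
\Big|\int\zeta F_{ik}\,dz\Big|=\Big|\int\big(w_kB_i-w_iB_k\big)\cdot\nabla\zeta\,dz\Big|\le\frac C\kappa\|u_\phi-v\|_{L^2(\rho_t)}. \tag{12}
$$

Lemma 4.3 yields $\mathcal E(\Lambda)\ge C^{-1}\int_I(1+\Lambda t)^{-2}dt$. This is always at least of order $\Lambda^{-2}$. It is of order $\Lambda^{-1}$ when $t'=0$.

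*Upper bounds.* Case (a) follows from Theorem 4.5.

For $m=n$, put $\bar p=-B^{-\top}\bar y$. Then $F=0$ exactly where the one-form $\bar p\cdot dz$ is closed. Pull this form back by $X_t$, integrate it along segments from a fixed point of $\Omega$, and compose with $X_t^{-1}$. After a cutoff outside $\mathcal N_{2r}$, this defines $\chi\in\mathcal P$.

By the Poincaré lemma on the convex set $\Omega$, we have $\nabla\chi=\bar p$ on $X_t(\Omega)$ at every time for which $F$ vanishes there. In case (b), Lemma 4.4(ii) therefore applies. In case (c), the optimal trajectories solve the closed-loop equation of $\chi$, so $J(\chi)=J^\star$.

For $m=1$, solve $B\cdot\nabla\chi=-\bar y$ by integrating along the direction $B$, and cut off. ∎

### A.4 Proof of Theorem 4.7

Derivatives of $\sigma_k$ in this proof are in $y$. Contractivity gives $|\sigma_k-\sigma_\infty|\le\gamma^k|\sigma_\infty|$. Moreover,

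$$
D\sigma_{k+1}=\big(I-\eta\nabla^2\ell(\sigma_k)\big)D\sigma_k+\eta I .
$$

Hence $\|D\sigma_k\|\le\eta/(1-\gamma)$ and $\|D\sigma_k-\eta I\|\le\eta\gamma/(1-\gamma)$ for $k\geq1$. If $\gamma<1/2$, the layers are therefore strongly monotone with a common $\kappa$. The same holds if $\ell$ has constant Hessian $S$, since then

$$
D\sigma_k=\big(I-(I-\eta S)^k\big)S^{-1}\succeq(1-\gamma)S^{-1}.
$$

Differentiating the recursion gives $\|D^2\sigma_{k+1}\|\le\gamma\|D^2\sigma_k\|+C$ on each compact set. The second derivatives are thus locally bounded, uniformly in $k$.

Let $y^\star=-B^\top\nabla V$ and $\bar y_k=\sigma_k^{-1}(v)$. Then

$$
\kappa|\bar y_k-y^\star|\le|v-\sigma_k(y^\star)|\le\gamma^k|v| .
$$

By the inverse function theorem, $\bar y_k$ and its first two $z$-derivatives are bounded on $\mathcal N_{2r}$, uniformly in $k$. Apply Lemma 4.4(i) with $\chi=V$ near $\mathcal N_{2r}$ and $d=C\gamma^k$. Its constants are uniform in $k$, which proves the upper bound.

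For sharpness, take $\dot z=u$ in $\mathbb R^2$, with $\rho$ uniform on a disc and $\eta=1$. Let $L=\frac12u^\top Su$ with $S=\operatorname{diag}(1,1-\gamma)$. Let $G=\frac12z^\top Qz$ with $Q\succ0$ and $Q_{12}\ne0$. Then $V=\frac12z^\top P(t)z$, where $P=(Q^{-1}+(T-t)S^{-1})^{-1}$, and $P_{12}$ never vanishes. Direct computation gives

$$
\bar y_k=-\operatorname{diag}\big(1,(1-\gamma^k)^{-1}\big)Pz,\qquad F_{12}=-\frac{\gamma^k}{1-\gamma^k}P_{12}.
$$

Use (12) with $t'=0$ and a bump independent of $k$. Lemma 4.3 then gives $\mathcal E_k(\Lambda)\ge\gamma^{2k}/(C\Lambda)$ for $\Lambda\geq1$. ∎

### A.5 Proof of Theorem 4.8

Let $G=\frac12(z-z_0)^\top Q(z-z_0)$ with $Q\succ0$. Then $V(t,\cdot)$ is the conjugate of

$$
p\cdot z_0+\tfrac12p^\top Q^{-1}p+(T-t)\ell^*(-p).
$$

Formula (3) and Assumption 4.1 hold as before, since neither used radial symmetry. With $\Psi=\sigma^{-1}\circ\sigma_\infty$, we have $\bar y=\Psi(-\nabla V)$. Thus $F=0$ exactly when $D\Psi(-\nabla V)\nabla^2V$ is symmetric.

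Fix $x\in\Omega$. If $F(0,x)\ne0$ for some such $G$, Theorem 4.6(a) applies. Otherwise, fix $p$, and for each $Q$ choose $z_0$ so that $\nabla V(0,x)=p$. As $Q$ varies, (3) shows that $\nabla^2V(0,x)$ fills an open set of symmetric matrices. By linearity, $D\Psi(-p)S$ is symmetric for every symmetric $S$.

Taking $S=I$ shows that $D\Psi(-p)$ is symmetric. It then commutes with every symmetric matrix, so it is a multiple of $I$. Hence $D\Psi(y)=\theta(y)I$ for all $y$. For $i\ne k$,

$$
\partial_k\theta=\partial_k\partial_i\Psi_i=\partial_i\partial_k\Psi_i=0 .
$$

Since $n\ge2$, $\theta$ is constant. It is positive because $\theta\,D\sigma(\Psi(y))=\nabla^2\ell^*(y)\succ0$. Thus $\sigma=\sigma_\infty\circ\Psi^{-1}$ has the stated form. ∎

### A.6 Proof of Theorem 4.9

*Outline of Proof.* We compute the second variation and test it on two oscillatory pulses. The first bunches the trajectories, and the second improves the control where they have bunched.

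**Step 1: The second variation.** Let $u=u_\phi$, with flow $Z_t$ and smooth cost-to-go $U$. Thus $\partial_tU+L(u)+\nabla U\cdot(b+Bu)=0$ and $U(T,\cdot)=G$. Put

$$
h=\nabla_uL(u)+B^\top\nabla U,\qquad \Sigma=D_y\sigma(t,z,-B^\top\nabla\phi),\qquad g=B\Sigma^\top h .
$$

If $h=0$ along a trajectory, differentiating the equation for $U$ shows that the trajectory satisfies the PMP with $p=\nabla U$. By hypothesis and continuity, $h\ne0$ at some $(t',Z_{t'}(x'))$ with $x'\in\Omega$ and $0<t'<T$. At that point $B^\top g\ne0$, since $B$ has rank $m$ and $\Sigma$ is invertible.

Let $u^\alpha$ and $z^\alpha$ be the feedback and trajectory of $\phi+\alpha\xi$. Differentiating $U$ along $z^\alpha$ gives

$$
J(\phi+\alpha\xi)-J(\phi)=\mathbb E_x\int_0^T\big[L(u^\alpha)-L(u)+\nabla U\cdot B(u^\alpha-u)\big](t,z^\alpha(t))\,dt .
$$

At $\alpha=0$ the bracket vanishes identically in $z$. Its first $\alpha$-derivative there is $-g\cdot\nabla\xi$, and its second is $O(|\nabla\xi|^2)$. By Gronwall's inequality, $\hat z=\partial_\alpha z^\alpha|_{\alpha=0}$ is $O(\|\nabla\xi\|_\infty)$. The second derivative $J''$ at $\alpha=0$ is therefore

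$$
J''=-2\,\mathbb E_x\int_0^Tg\cdot\nabla^2\xi\,\hat z\,dt+O(\|\nabla\xi\|_\infty^2). \tag{13}
$$

**Step 2: Two pulses.** Let $a(t,z)=e\cdot Z_t^{-1}(z)$, with the vector $e\ne0$ chosen so that $\nabla a=g$ at $(t',Z_{t'}(x'))$. Along trajectories with $(t,x)$ in a product neighborhood of $(t',x')$, both

$$
\Gamma_1=\nabla a\cdot B\Sigma B^\top\nabla a\qquad\text{and}\qquad\Gamma_2=g\cdot\nabla a
$$

are positive. In that neighborhood choose nonzero smooth bumps $\zeta(x),A_1(t),A_2(t)\ge0$, with $\zeta(x')>0$ and with the support of $A_1$ preceding that of $A_2$. Set

$$
\xi=\varepsilon\,\zeta(Z_t^{-1}(z))\big[A_1(t)\cos(a/\varepsilon)-A_2(t)\sin(a/\varepsilon)\big].
$$

Then $\|\nabla\xi\|_\infty=O(1)$ as $\varepsilon\to0$. Along the trajectory from $x$, the phase $\vartheta=e\cdot x/\varepsilon$ is constant, and

$$
\begin{aligned}
\nabla\xi&=-\zeta\,(A_1\sin\vartheta+A_2\cos\vartheta)\,\nabla a+O(\varepsilon),\\
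\nabla^2\xi&=-\varepsilon^{-1}\zeta\,(A_1\cos\vartheta-A_2\sin\vartheta)\,\nabla a\nabla a^\top+O(1).
\end{aligned}
$$

Differentiating $\frac d{dt}a(t,z^\alpha)=\nabla a\cdot B(u^\alpha-u)$ in $\alpha$ gives

$$
\nabla a\cdot\hat z(t)=\zeta\int_0^t\Gamma_1\,(A_1\sin\vartheta+A_2\cos\vartheta)\,ds+O(\varepsilon).
$$

Insert these formulas in (13). Since $\rho$ has a density, the Riemann–Lebesgue lemma replaces $\sin^2\vartheta$ and $\cos^2\vartheta$ by $\frac12$, and $\sin\vartheta\cos\vartheta$ by $0$, in the limit. The order of the supports leaves

$$
\lim_{\varepsilon\to0}\varepsilon J''=-\mathbb E_x\Big[\zeta^2\Big(\int_0^T\Gamma_1A_1\,dt\Big)\Big(\int_0^T\Gamma_2A_2\,dt\Big)\Big]<0 .
$$

This proves the first statement.

**Step 3: Convex problems.** For affine dynamics and convex costs, the PMP is sufficient for optimality (Mangasarian, 1966). If all trajectories of $u_\phi$ from $\Omega$ satisfied it, we would have $J(\phi)=J^\star$. Since $\operatorname{Lip}u_\phi<\infty$, this contradicts the lower bounds in Theorem 4.6(a) and (b). Hence every $\phi\in\mathcal P$ has a direction of negative curvature, and is not a local minimizer even along that line. ∎
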